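# The cost of adaptive location estimation at a given resolution: sharp exponents for arbitrary symmetric errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, the worst-case cost of estimating a centre of symmetry from $n$ observations when the error distribution is unknown. Accuracy is measured at a resolution $g$: the loss is the squared Hellinger distance between the law of an observation, smoothed by a normal kernel of bandwidth $g$, and its reflection about the estimate. Over all symmetric error laws for which $k$ intervals of length $g$ carry mass at least $1-1/n$, the minimax risk is, up to powers of $\log n$,

$$n^{-1}\big[1+\min\{n,\ k^{1/2}n^{1/8},\ k^{7/12},\ (k^3/n)^{7/12}\}\big].$$

No density, moment or shape condition is imposed. One estimate attains this bound for all $k$ and all $g\in[n^{-10},1]$. It is built from kernel statistics with different amounts of smoothing in the numerator and the denominator. For $k$ below $\sqrt n$ by a logarithmic factor, the worst-case ratio of the squared error to the smoothed information bound is $1+(k^3/n)^{7/12}$, in probability and up to logarithms.

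*AMS Classification:* 62G05; 62G20; 62C20

*Keywords:* Adaptive estimation; Bandwidth; Hellinger distance; Minimax risk; Symmetric location model

## 1. Introduction

We study the estimation of $\theta$ from $X_i=\theta+\varepsilon_i$ $(1\le i\le n)$, where the errors are independent with an unknown symmetric distribution $P$. For a fixed $P$ with finite Fisher information, ignorance of $P$ costs nothing to first order (Beran, 1974; Stone, 1975; Bickel, 1982).

Mammen and Park (1997) asked how much it does cost. For a kernel estimate and a smooth density with exponential tails, they expanded the variance to second order. Their expansion contains a term $n^{-1}g^{-3}$, where $g$ is the bandwidth in the numerator of the estimated score. They concluded that the bandwidth $h$ in the denominator should be of a different order, and that neither should be tuned for estimating the score itself.

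Here we take up their question for all estimates and all symmetric distributions. In this generality a resolution has to be specified, because $P$ can carry information in details too fine for the sample to reveal. Following Stone (1975) and Gupta, Lee and Price (2023), let $f_g$ be the density of $P*N(0,g^2)$, and put

$$I_g=\int (f_g')^2/f_g,\qquad A_g(t)=\int\Big(\sqrt{f_g(x+t)}-\sqrt{f_g(x-t)}\Big)^2dx. \tag{1.1}$$

Our loss is $A_g(\hat\theta-\theta)$. As $t\to0$, $A_g(t)$ behaves like $I_gt^2$. Unlike $I_gt^2$, it remains a usable benchmark for nearly periodic laws, where the information bound cannot be reached even with $P$ known.

Suppose that $k$ intervals of length $g$ carry all but $1/n$ of the mass of $P$. If $P$ is known, a loss of order $n^{-1}\log(nk)$ is attainable. We prove that if $P$ is unknown, the minimax risk is $\Pi(n,k)/n$ up to powers of $\log n$, where

$$\Pi(n,k)=1+\min\{n,\ k^{1/2}n^{1/8},\ k^{7/12},\ (k^3/n)^{7/12}\}. \tag{1.2}$$

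There are five regimes.

| Number of intervals | Order of $\Pi(n,k)$ |
|---|---|
| $k\le n^{1/3}$ | $1$ |
| $n^{1/3}\le k\le n^{1/2}$ | $(k^3/n)^{7/12}$ |
| $n^{1/2}\le k\le n^{3/2}$ | $k^{7/12}$ |
| $n^{3/2}\le k\le n^{7/4}$ | $k^{1/2}n^{1/8}$ |
| $n^{7/4}\le k$ | $n$ |

For errors that fill a bounded interval, $k$ is of order $1/g$, and $k^3/n$ is the term $n^{-1}g^{-3}$ of Mammen and Park. Once this term exceeds one, it becomes a first order cost that no estimate can avoid, and it enters with the power $7/12$. At the other end, the loss can be made small with only about $k^{4/7}$ observations, far too few to estimate $f_g$.

The exponent $7/12$ comes from the denominator. Fine structure in regions of low density can be masked by clumps of mass too small to be recognized one by one. But the clumps are themselves symmetric about $\theta$, so they reveal it if they are too narrow or too numerous. The two effects balance at a second scale $h$, in general of a different order from $g$. This scale appears both in our estimate and in the least favourable distributions.

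The closest earlier result for general symmetric errors is that of Gupta, Lee and Price (2023). At a fixed confidence level and unit variance, they attain the bound given by $I_g$, with the sharp constant, for $g$ down to order $n^{-1/13}$. We give up constants and logarithms, and obtain matching bounds at every resolution.

Compton and Valiant (2025) attain the unsmoothed Hellinger benchmark, up to logarithms, for mixtures of a bounded number of symmetric log-concave densities with a common centre. They show that a factor of about $n^{1/10}$ or more must be lost for unimodal densities, and they ask about more general distributions. Wang and Gao (2026) remove the logarithms for log-concave densities. On second order theory, see also Klaassen and van Zwet (1985) and Dalalyan, Golubev and Tsybakov (2006).

We borrow two ideas from two-sample testing on $k$ cells: masking light cells by heavy ones, and normalizing a quadratic statistic by observed counts. See Batu et al. (2013), Chan et al. (2014) and Diakonikolas and Kane (2016). For $n\ge k$, the last paper finds the testing threshold $k^{3/4}/n$ in squared Hellinger distance, up to logarithms. Locating a centre of symmetry is therefore easier than that testing problem by a power of $k$. The construction of estimates from pairwise tests goes back to Le Cam (1973) and Birgé (1983).

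Section 2 fixes the assumptions. The estimate and the upper bound are in Section 3. Section 4 gives the lower bound and its consequences. All proofs are in Section 5.

## 2. Assumptions

(A.1) $X_i=\theta+\varepsilon_i$ for $1\le i\le n$, with $n\ge8$. The $\varepsilon_i$ are independent with common law $P$.

(A.2) $\varepsilon_1$ and $-\varepsilon_1$ have the same law.

Let $k_g$ be the smallest number of closed intervals of length $g$ whose union has $P$-mass at least $1-1/n$. It is finite for every $P$. Under exponential tails, $k_g=O(g^{-1}\log n)$ for $g\le1$.

We use the following standard facts. Both $A_g(t)$ and $I_g$ are nonincreasing in $g$. Also $A_g\le2$ and $I_g\le g^{-2}$. The function $\sqrt{A_g}$ is Lipschitz with constant $\sqrt{I_g}$, so that $A_g(t)\le I_gt^2$.

The letters $c$ and $C$ stand for positive absolute constants, which may change from line to line. We write $u\lesssim v$ for $u\le C(\log n)^Cv$. The standard normal density is $\varphi$.

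## 3. Choice of the smoothing parameters: An upper bound

The estimate is randomized and is meant as a theoretical device. We have not tried to keep the powers of $n$ and $\log n$ in its definition small.

*Candidates.* Add independent $N(0,n^{-40})$ variables to the observations. Form four disjoint subsamples of size $n'=\lfloor n/4\rfloor$, numbered $0$ to $3$. Write $\Sigma_jF$ for the sum of $F(X_i)$ over subsample $j$, and put $L=(\log n)^2$. The candidates are the points of $n^{-23}\mathbb Z$ within distance $1$ of the midpoint of two observations in subsample $0$.

*Sites and blocks.* Fix distinct candidates $a,b$ and a bandwidth $g=2^{-j}\in[n^{-10}/4,1]$. Measure all lengths in units of $g$. Put

$$s=2(b-a),\qquad \eta=|s|/\lceil|s|\rceil .$$

Thus $\eta=|s|$ if $|s|\le1$, and $1/2<\eta\le1$ otherwise.

For an offset $z\in\{0,\eta/n,\dots,(n-1)\eta/n\}$, call the points of $z+\eta\mathbb Z$ *sites*. They form $\lceil|s|\rceil$ arithmetic progressions with step $s$. For $m=1,2,4,\ldots$, up to $n^{30}$, a *block* of size $m$ is a set

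$$\{z+i\eta+js:\ lm\le j<(l+1)m\},\qquad 0\le i<\lceil|s|\rceil,\quad l\in\mathbb Z .$$

Let $m_1$ be the largest power of two not exceeding $\max\{1,(|s|\log n)^{-1}\}$. Then

$$(2\log n)^{-1}\le m_1\eta\le1. \tag{3.1}$$

Let $K=\varphi$ on $[-\log n,\log n]$, and continue $\log K$ along its tangents outside this interval. Then $\log K$ is Lipschitz with constant $\log n$. For a block $I$ put $K_I=\eta\sum_{x\in I}K(\cdot-x)$.

*Systems.* A *system* consists of functions $\Phi_\alpha$, envelopes $e_\alpha$, weights $w_\alpha$, and two numbers $\kappa$ and $M$. We put $\psi_\alpha=\Phi_\alpha-\Phi_\alpha(\cdot-s)$. There are two types.

*Type I, for block sizes $2\le m'\le m$.* The index $\alpha$ runs over the blocks $J=\{x_1,\dots,x_{m'}\}$, where $x_{j+1}=x_j+s$. With $I$ the block of size $m$ containing $J$, put

$$\Phi_J=\eta\sum_{j=1}^{m'-1}\min(j,m'-j)K(\cdot-x_j),\qquad e_J=K_J,\qquad w_J=\frac1{L+\Sigma_1K_I},$$

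and $\kappa=1$, $M=m'$. Note that $\psi_J=K_{J'}-K_{J''}$, where $J'$ and $J''$ are the two halves of $J$.

*Type II, for block sizes $m\ge m_1$.* The index $\alpha$ runs over the sites $x$. With $I_x$ the block of size $m$ containing $x$, put

$$\Phi_x=\eta^{-1}K(\cdot-x),\qquad e_x=K(\cdot-x)+K(\cdot-x-s),\qquad w_x=\frac1{L+\Sigma_1K_{I_x}+\Sigma_1K_{I_{x+s}}},$$

and $\kappa=\eta$, $M=1/\eta$.

The weights have the form $1/(s_n+\hat f_h)$ used by Mammen and Park, with the block size $m$ in the role of $h$.

*The estimate.* For each system define

$$\xi(y)=\kappa\sum_\alpha w_\alpha\,(\Sigma_2\psi_\alpha)\,\{2\Phi_\alpha(2a-y)-\Phi_\alpha(y)-\Phi_\alpha(y-s)\}.$$

Say that $a$ *beats* $b$ if, for some bandwidth, offset and system,

$$\Sigma_3\xi>L^{C_0}\{(\Sigma_3\xi^2)^{1/2}+M\}. \tag{3.2}$$

Here $C_0$ is a sufficiently large absolute constant. Let $\hat\theta_n$ be the smallest unbeaten candidate, or $X_1$ if there is none.

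**Theorem 1.** *Assume* (A.1) *and* (A.2). *With probability at least $1-1/n$, the following hold simultaneously for all $g\in[n^{-10},1]$:*

$$nA_g(\hat\theta_n-\theta)\lesssim\Pi(n,k_g), \tag{3.3}$$

$$\min\{1,|\hat\theta_n-\theta|/g\}\lesssim k_g/\sqrt n . \tag{3.4}$$

The estimate does not use $k_g$. By rescaling the data, the range of bandwidths can be moved to $[n^{-10}g_0,g_0]$ for any given $g_0>0$. In terms of the error itself, (3.3) gives

$$|\hat\theta_n-\theta|\le\inf_{n^{-10}\le g\le1}\ \sup\{t:\ nA_g(t)\le C(\log n)^C\,\Pi(n,k_g)\}.$$

So the estimate benefits from whichever resolution is most favourable for $P$.

## 4. Sharpness of the bound in Section 3

No estimate improves on (3.3) by more than logarithmic factors, even if $k$ and $g$ are known.

**Theorem 2.** *Let $n\ge8$, let $k\ge1$ be an integer, and let $g>0$. For every estimate $\tilde\theta$, randomized or not, there are $\theta\in\mathbb R$, $\rho>0$ and a symmetric $P$ with a density supported in $[-kg/2,kg/2]$ such that*

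$$\Pr(|\tilde\theta-\theta|\ge\rho)\ge\tfrac25,\qquad \inf_{|t|\ge\rho}nA_g(t)\ge c\,(\log n)^{-2}\,\Pi(n,k).$$

*The factor $(\log n)^{-2}$ can be omitted when $\Pi(n,k)\ge(\log n)^2$.*

To see where the exponent comes from, take $g=1$ and $n^{1/2}\le k\le n^{3/2}$. Divide the range into about $k/h$ slots of width $h$. Some slots hold a smooth clump with one expected observation. Others hold an oscillating density with $r\le1$ expected observations.

For a unit shift, the clumps supply information of order $k/h^3$, so $h=k^{1/3}$ makes them useless. Against the background of clumps, the oscillations supply information of order $kr^4/h^2$, which is bounded for $r=k^{-1/12}$. If $P$ were known, they would supply $kr/h=k^{7/12}$.

The two theorems determine the minimax risk.

**Corollary 1.** *For $g>0$ and an integer $k\ge1$, let $R(n,k)=\inf_{\tilde\theta}\sup E\,A_g(\tilde\theta-\theta)$, where the supremum is over $\theta$ and all symmetric $P$ with $k_g\le k$. Then*

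$$c(\log n)^{-2}\,\Pi(n,k)\le nR(n,k)\le C(\log n)^C\,\Pi(n,k).$$

*If such a $P$ is known, there is an estimate with $nE\,A_g(\tilde\theta-\theta)\le C\log(nk)$ for all $\theta$.*

In particular, the number of observations needed to bring the risk below a sufficiently small constant is $k^{4/7}$, up to powers of $\log k$. With $P$ known, $O(\log k)$ observations suffice.

For $k$ below $\sqrt n$, the result can be stated in terms of Fisher information.

**Corollary 2.** *There is an absolute constant $C_1$ such that, on the event of Theorem 1,*

$$nI_g(\hat\theta_n-\theta)^2\lesssim1+(k_g^3/n)^{7/12}$$

*for all $g\in[2n^{-10},1]$ with $k_g\le\sqrt n/(\log n)^{C_1}$. Conversely, let $g>0$ and let $1\le k\le\sqrt n$ be an integer. For every estimate $\tilde\theta$ there are $\theta$ and a symmetric $P$ with $k_g\le k$ such that, with probability at least $2/5$,*

$$nI_g(\tilde\theta-\theta)^2\ge c(\log n)^{-2}\{1+(k^3/n)^{7/12}\}.$$

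## 5. Proofs

We may assume that $n$ exceeds an absolute constant. For smaller $n$, Theorem 1 is trivial, and Theorem 2 follows from the first paragraph of its proof.

### Proof of Theorem 1

If $k_g>n^{7/4}$, then $\Pi(n,k_g)=1+n$ and both claims are trivial. We therefore consider only bandwidths with $k=k_g\le n^{7/4}$, and suppose that there is at least one.

We make two reductions. First, because of the added noise, moving $\theta$ to the nearest point of $n^{-23}\mathbb Z$ changes the law of the sample by at most $n^{-2}$ in total variation. It changes $A_g(\hat\theta_n-\theta)^{1/2}$ and $|\hat\theta_n-\theta|/g$ by at most $n^{-13}$. So we assume that $\theta\in n^{-23}\mathbb Z$.

Second, given $g$, choose a dyadic $g'\in(g/4,g/2]$. Since $g'^2+n^{-40}\le g^2$, the function $A_g$ for $P$ is bounded by the function $A_{g'}$ for $P*N(0,n^{-40})$. The latter law puts mass at least $1-2/n$ on $6k$ intervals of length $g'$. From now on $P$ denotes this law, and we write $g$ for $g'$.

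Let $\nu$ be $n'$ times the law of an observation. In units of $g$, put

$$\lambda(x)=\int K(y-x)\,d\nu(y),\qquad \mu(I)=\int K_I\,d\nu=\eta\sum_{x\in I}\lambda(x).$$

For a system put

$$\mu_\alpha=\int e_\alpha\,d\nu,\qquad D_\alpha=\int\psi_\alpha\,d\nu,\qquad \mathcal E=\kappa\sum_\alpha w_\alpha D_\alpha^2,\qquad Q=\kappa\sum_\alpha(w_\alpha\mu_\alpha)^2 .$$

The theorem follows from a probabilistic and a deterministic statement.

**Proposition 1.** *With probability at least $1-n^{-2}$, the point $\theta$ is an unbeaten candidate, and the following holds for every other candidate $b$ that it does not beat. For all bandwidths, offsets, blocks and systems belonging to the pair $(\theta,b)$,*

$$c\le\frac{L+\Sigma_1K_I}{L+\mu(I)}\le C,\qquad \mathcal E\lesssim M\sqrt Q+M^2 . \tag{5.1}$$

**Proposition 2.** *Suppose that* (5.1) *holds for the pair $(\theta,b)$ at bandwidth $g$, for all offsets, blocks and systems. Then $\eta\lesssim k/\sqrt n$ and $nA_g(b-\theta)\lesssim\Pi(n,k)$.*

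Indeed, on the event of Proposition 1, either $\hat\theta_n=\theta$ or Proposition 2 applies with $b=\hat\theta_n$.

We record three properties of the kernel. Since $K$ is unimodal, $K(0)<0.4$ and $\int|K-\varphi|\le e^{-L/2}$,

$$\tfrac12\le\eta\sum_{x}K(y-x)\le2\quad\text{for all }y, \tag{5.2}$$

where the sum is over all sites. The Lipschitz property of $\log K$ gives

$$|K(y)-K(y-s)|\lesssim\eta\,\{K(y)+K(y-s)\}. \tag{5.3}$$

It also shows that $\lambda$ varies by at most a factor $e$ on a block of size $m_1$. Hence, by (3.1),

$$\lambda(x)\lesssim\mu(I_x)\ \text{ for }m\ge m_1,\qquad \mu(I_x)\le e\,\lambda(x)\ \text{ for }m=m_1. \tag{5.4}$$

**Proof of Proposition 1.** Call an event *negligible* if its probability is at most $n^Ce^{-cL}$.

*Step 1: $\theta$ is a candidate.* In the original units, $P$ puts mass at least $1-2/n$ on some $k'\le Cn^{7/4}$ cells $[j,j+1)$. So the cells of mass at least $1/(4k')$ have total mass at least $1/2$.

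Reveal the errors in the first half of subsample $0$ one at a time. As long as the cells already hit have mass less than $1/4$, the next error hits a new cell of this kind with probability at least $1/4$. Thus, except with probability $e^{-cn}$, the cells hit have mass at least $cn^{-3/4}$.

By symmetry, except with probability $\exp(-cn^{1/4})$, one of these cells contains $-\varepsilon_j$ for some $j$ in the second half. The corresponding midpoint is within $1/2$ of $\theta$.

*Step 2: concentration.* Condition on subsample $0$. At most $n^C$ systems belong to pairs $(a,b)$ with $\theta\in\{a,b\}$. It suffices to treat one of them outside a negligible event.

If $|F|\le R$, Bernstein's inequality gives, with probability at least $1-2e^{-L}$,

$$\Big|\Sigma_jF-\int F\,d\nu\Big|\le C\Big\{\Big(L\int F^2d\nu\Big)^{1/2}+LR\Big\}. \tag{5.5}$$

For $F\ge0$ this implies that $\Sigma_jF+LR$ and $\int F\,d\nu+LR$ agree within a constant factor.

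If $0\le F\le2$ and $u=\int F\,d\nu\le1$, then $E\exp(\Sigma_jF)\le e^{4u}$. Markov's inequality, applied to $\exp(\Sigma_jF)-1$, gives $\Pr(\Sigma_jF>L)\le Cue^{-L}$.

Now take any countable family of functions $0\le F\le2$ whose integrals sum to at most $n^C$. By the last two remarks, outside a negligible event, $\Sigma_jF+L$ and $\int F\,d\nu+L$ agree within a constant factor for all its members. This proves the first part of (5.1).

Condition also on subsample $1$. By (5.2)–(5.4), systems of both types satisfy

$$
\begin{gathered}
|\psi_\alpha|\lesssim e_\alpha,\qquad |\Phi_\alpha|+|\Phi_\alpha(\cdot-s)|\le Me_\alpha,\qquad e_\alpha\le2,\\
\kappa\sum_\alpha e_\alpha\le4,\qquad w_\alpha\le1,\qquad w_\alpha\mu_\alpha\lesssim1 .
\end{gathered} \tag{5.6}
$$

In particular, for any numbers $t_\alpha$, the Cauchy–Schwarz inequality gives

$$\int\Big(\kappa\sum_\alpha|t_\alpha|e_\alpha\Big)^2d\nu\le4\kappa\sum_\alpha t_\alpha^2\mu_\alpha . \tag{5.7}$$

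*Step 3: subsample $2$.* Write $\hat D_\alpha=\Sigma_2\psi_\alpha$ and $\hat\mu_\alpha=\Sigma_2e_\alpha$. Outside a negligible event, for all $\alpha$,

$$w_\alpha|\hat D_\alpha|\lesssim1,\qquad \hat D_\alpha^2\lesssim D_\alpha^2+\mu_\alpha+\hat\mu_\alpha . \tag{5.8}$$

The first bound follows from $|\hat D_\alpha|\lesssim\hat\mu_\alpha\lesssim1+\mu_\alpha$. For the second, use (5.5) for the at most $n^C$ indices with $\mu_\alpha>1$. For the other indices, $\hat D_\alpha^2\lesssim\hat\mu_\alpha^2\lesssim\hat\mu_\alpha$.

Next apply (5.5) to the functions $\kappa\sum w_\alpha D_\alpha\psi_\alpha$ and $\kappa\sum w_\alpha^2\mu_\alpha e_\alpha$. Both are $\lesssim1$ in absolute value. The first has integral $\mathcal E$, and by (5.7) its square has integral $\lesssim\mathcal E$. The second is nonnegative with integral $Q$. Writing $Y=\kappa\sum w_\alpha D_\alpha\hat D_\alpha$, we get

$$|Y-\mathcal E|\lesssim\sqrt{\mathcal E}+1,\qquad \kappa\sum_\alpha w_\alpha^2\mu_\alpha\hat\mu_\alpha\lesssim Q+1 . \tag{5.9}$$

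*Step 4: subsample $3$.* Condition on subsample $2$ as well. Put $F=\kappa\sum w_\alpha\hat D_\alpha\Phi_\alpha$ and $F^+=F(\cdot-s)$. Then

$$\xi(y)=2F(2a-y)-F(y)-F^+(y),\qquad F(2a-y)=F^+(2b-y),$$

and $\int(F-F^+)\,d\nu=Y$.

If $\theta=a$, then $F(2a-X)$ has the law of $F(X)$, and so $\int\xi\,d\nu=Y$. If $\theta=b$, it has the law of $F^+(X)$, and so $\int\xi\,d\nu=-Y$. In either case, (5.6)–(5.9) give

$$\sup|\xi|\lesssim M,\qquad \sigma^2:=\int\xi^2d\nu\lesssim M^2\kappa\sum_\alpha w_\alpha^2\hat D_\alpha^2\mu_\alpha\lesssim M^2(\mathcal E+Q+1).$$

Apply (5.5) to $\xi$ and $\xi^2$. Outside a negligible event,

$$\Big|\Sigma_3\xi-\int\xi\,d\nu\Big|\lesssim(\Sigma_3\xi^2)^{1/2}+M\lesssim\sigma+M .$$

If $\theta=b$, then $-Y\lesssim1$ by (5.9). None of the constants so far depends on $C_0$, so (3.2) fails when $C_0$ is large enough. Thus $\theta$ is unbeaten.

If $\theta=a$ and (3.2) fails, then $Y\lesssim\sigma+M$. Together with (5.9), this gives $\mathcal E\lesssim M(\mathcal E+Q+1)^{1/2}$. Since $M\ge1$, the second part of (5.1) follows. □

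**Proof of Proposition 2.** We work in units of $g$ and fix an offset. Let $B$ be a union of $6k$ unit intervals with $\nu(B^c)\le1$. Call a site *active* if it lies within $\log n$ of $B$. There are at most $N=\lceil Ck\eta^{-1}\log n\rceil$ active sites. By (5.2) and the tail of $K$,

$$\eta\sum_{x\text{ inactive}}\lambda(x)\le3 . \tag{5.10}$$

Put $W_I=1/(L+\mu(I))$, and define

$$G_m=\sum_{|I|=m}\{W_I\mu(I)\}^2,\qquad V_m=\sum_{|I|=m}W_I\sum_{x\in I}\Big(\eta\lambda(x)-\frac{\mu(I)}m\Big)^2 .$$

Let $m_*$ be the largest power of two not exceeding $\min(n^{1/2},N^{1/3})$, and let $\Gamma_m=\min(n,N/m)$. Then $\Gamma_m\ge m^2$ for $m\le m_*$, and $\Gamma_{m_*}\le8m_*^2$.

The systems of Type I limit how uneven $\lambda$ can be inside blocks.

**Lemma 1.** *We have $\eta\lesssim k/\sqrt n$. For $m\le m_*$ we have $G_m\lesssim\Gamma_m$ and $V_m\lesssim\Gamma_m^{1/2}$.*

**Proof.** By Parseval's identity for the Haar basis,

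$$\sum_{x\in I}\Big(\eta\lambda(x)-\frac{\mu(I)}m\Big)^2=\sum_{J\subset I,\ |J|\ge2}\frac{D_J^2}{|J|},$$

where $J$ runs over blocks. The Type I system with sizes $m',m$ has $Q\le CG_m$. Divide its inequality (5.1) by $m'$ and sum over the $O(\log n)$ values of $m'$. This gives, for every block size $m$,

$$V_m\lesssim G_m^{1/2}+m . \tag{5.11}$$

Call a block *thin* if at least half of its sites are inactive. Let $\iota(I)$ be the part of $\mu(I)$ that comes from inactive sites. In a thin block, the sum of $\mu(I)/m-\eta\lambda(x)$ over the inactive sites is at least $\mu(I)/2-\iota(I)$. By the Cauchy–Schwarz inequality,

$$\mu(I)^2\le8m\sum_{x\in I}\Big(\eta\lambda(x)-\frac{\mu(I)}m\Big)^2+8\,\iota(I)^2 .$$

With (5.10) and (5.11) this yields

$$\sum_{|I|=m,\ I\text{ thin}}W_I\mu(I)^2\lesssim mG_m^{1/2}+m^2 . \tag{5.12}$$

At most $2N/m$ blocks are not thin. Hence $G_m\lesssim N/m+mG_m^{1/2}+m^2$. Also $G_m\le\sum\mu(I)\le n$. Therefore

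$$G_m\lesssim\min(n,\ N/m+m^2). \tag{5.13}$$

This and (5.11) prove the claims for $m\le m_*$.

Now take $m\in[2N,4N)$, which is below $n^{30}$. All blocks of this size are thin, so (5.12) and (5.13) give $\sum W_I\mu(I)^2\lesssim N^2$.

At most $N$ blocks contain an active site. By (5.2) and (5.10), their masses sum to at least $n'/2-3$. Since $\mu(I)\le L+2W_I\mu(I)^2$, we obtain $n\lesssim N^2$. This is the claim $\eta\lesssim k/\sqrt n$. □

The systems of Type II now control the Hellinger distance. Put

$$H_x=\big(\sqrt{\lambda(x)}-\sqrt{\lambda(x+s)}\big)^2 .$$

**Lemma 2.** $\displaystyle\ \eta\sum_xH_x\lesssim1+\eta\sqrt k+\eta^{7/4}N^{1/2}m_*^{1/4}$.

**Proof.** Write $\Delta_x=\lambda(x)-\lambda(x+s)$ and $\bar\lambda_x=\max\{\lambda(x),\lambda(x+s)\}$. By (5.3), $|\Delta_x|\lesssim\eta\bar\lambda_x$. Hence

$$H_x\le\Delta_x^2/\bar\lambda_x\lesssim\eta|\Delta_x|\lesssim\eta^2\bar\lambda_x . \tag{5.14}$$

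For a Type II system, (5.1) reads

$$\sum_xw_x\Delta_x^2\lesssim\sqrt Q+\eta^{-1}. \tag{5.15}$$

Let $U_m$ be the set of sites $x$ for which both blocks $I_x$ and $I_{x+s}$ of size $m$ have mass $\mu$ at most $1$. These sets decrease as $m$ grows. We split the sum according to them.

*(a) Sites outside $U_{m_1}$.* Use the system with $m=m_1$. For these sites, (5.4) gives $1/w_x\lesssim\bar\lambda_x$. By (5.4) and (5.10),

$$Q\lesssim\eta\sum_x\min\{1,\lambda(x)\}\le\eta N+3\lesssim k .$$

By (5.14) and (5.15), their contribution is $\lesssim\eta\sqrt k+1$.

Suppose that $m_1>m_*$. Then $1/\eta\ge m_1>\min(n^{1/2},N^{1/3})$. On $U_{m_1}$ we have $\bar\lambda_x\lesssim1$. So the last bound in (5.14) shows that $U_{m_1}$ contributes $\lesssim\eta^2\min(n,\eta N+3)\lesssim1$, and the lemma is proved.

We may therefore assume that $m_1\le m_*$. For $m_1\le m\le m_*$, Lemma 1 shows that the Type II system of size $m$ has

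$$Q\le C\eta\sum_xW_{I_x}^2\lambda(x)^2\le\frac C\eta\Big(V_m+\frac{G_m}m\Big)\lesssim\frac{\Gamma_m}{\eta m}.$$

By (3.1), $\eta^{-2}\lesssim m/\eta\le\Gamma_m/(\eta m)$. On $U_m$ we have $1/w_x\lesssim1$. Thus (5.15) gives

$$\sum_{x\in U_m}\Delta_x^2\lesssim\Big(\frac{\Gamma_m}{\eta m}\Big)^{1/2}. \tag{5.16}$$

*(b) Sites in $U_m\setminus U_{2m}$ with $\bar\lambda_x\ge1/(4m\eta)$, where $m_1\le m<m_*$.* By the first bound in (5.14) and by (5.16), they contribute

$$\lesssim m\eta^2\Big(\frac N{\eta m^2}\Big)^{1/2}=\eta^{3/2}N^{1/2}\lesssim\eta\sqrt k .$$

*(c) The other sites in $U_m\setminus U_{2m}$.* For such an $x$, one of the points $y\in\{x,x+s\}$ lies in a block $I$ of size $2m$ with $\mu(I)>1$. Then $\eta\lambda(y)<1/(4m)$, which is less than half of the block average $\mu(I)/(2m)$. So $y$ contributes at least $c/(Lm^2)$ to $V_{2m}$.

Each $y$ arises from at most two sites $x$. By Lemma 1, the number of such $x$ is therefore $\lesssim m^2(N/m)^{1/2}$. Now use $H_x\lesssim\eta|\Delta_x|$, the Cauchy–Schwarz inequality and (5.16). The contribution is

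$$\lesssim\eta^2\Big\{m^2\Big(\frac Nm\Big)^{1/2}\Big\}^{1/2}\Big(\frac N{\eta m^2}\Big)^{1/4}=\eta^{7/4}N^{1/2}m^{1/4}.$$

*(d) Sites in $U_{m_*}$.* Those for which $x$ and $x+s$ are both inactive contribute at most $6$. There are at most $2N$ others. As in (c), and since $\Gamma_{m_*}\le8m_*^2$, they contribute $\lesssim\eta^2N^{1/2}(m_*/\eta)^{1/4}$.

Summing over the $O(\log n)$ block sizes proves the lemma. □

We now finish the proof of Proposition 2. Since $N\lesssim k/\eta$ and $\eta\le1$,

$$\eta^{7/4}N^{1/2}m_*^{1/4}\lesssim\min\{k^{1/2}n^{1/8},\ (k\eta^2)^{7/12}\}.$$

The term $\eta\sqrt k$ is at most one plus the same minimum. By Lemma 1, $k\eta^2\lesssim\min(k,k^3/n)$. Trivially $\eta\sum H_x\le n$. So Lemma 2 gives $\eta\sum_xH_x\lesssim\Pi(n,k)$ for each of the $n$ offsets.

As a function of $z$, this sum is Lipschitz with constant $Cn\log n$. The bound therefore holds for all $z\in[0,\eta]$. Averaging over $z$ gives $\int H_x\,dx\lesssim\Pi(n,k)$.

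Finally, $\int|\lambda-n'f_1(\cdot-\theta)|\le ne^{-L/2}$ and $s=2(b-\theta)$. Hence $n'A_1(b-\theta)\le3\int H_x\,dx+1$. This proves Proposition 2 and Theorem 1. □

### Proof of Theorem 2

By scaling, let $g=1$. First take the density $2\cos^2(\pi x)$ on $[-1/2,1/2]$. It has finite Fisher information and satisfies $A_1(t)\ge c\min(t^2,1)$. For a small $c$, the samples at locations $0$ and $c/\sqrt n$ are within $0.1$ in total variation. This proves the assertion with a constant $c$ as the lower bound for $nA_1$.

Put

$$d=\min(1,k/\sqrt n),\qquad h=\min\{(kd^2)^{1/3},\sqrt n\}.$$

If $h<\log n$, then $\Pi(n,k)\le1+(\log n)^{7/4}<(\log n)^2$, and the first paragraph suffices. So assume $h\ge\log n$. Define

$$S=\Big\lfloor\frac k{24h}\Big\rfloor,\qquad p=\frac{h^3}{3kd^2},\qquad r=\min\Big\{p,\ \frac{h^{5/4}}{(kd^2)^{1/2}}\Big\},\qquad\delta=c_0d,$$

where $c_0$ is a small constant. We have $p\le1/3$ and $S\ge ch^2$. Considering the two possible values of $h$, we find

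$$Srd^2\ge c\min\{h^2,\ (kd^2)^{1/2}h^{1/4}\}\ge c\,\Pi(n,k). \tag{5.17}$$

*Step 1: a random intensity.* Let $\beta(x)=(2/h)\sin^2(\pi x/h)$ on $[0,h]$, and let $\beta=0$ elsewhere. Let $\Omega=[1,2]\cap(4\pi/h)\mathbb Z$. Then $|\Omega|\ge ch$ and $\int\{(\sqrt\beta)'\}^2=\pi^2/h^2$. Moreover,

$$\int\beta=1,\qquad \int\beta(x)e^{i\omega x}dx=0\quad\text{for }0\ne\omega\in(4\pi/h)\mathbb Z. \tag{5.18}$$

For $1\le i\le S$, slot $i$ is the interval $[y_i,y_i+h]$, where $y_i=k/4+3ih$. Independently for each slot, define $\Lambda(y_i+x)$, for $0\le x\le h$, as follows.

- With probability $p$ it is $\beta(x)$ (a *clump*).
- With probability $1/3$ it is $r\beta(x)\{1+\cos(\omega_ix+\vartheta_i)\}$ (a *ripple*). Here $\omega_i$ and $\vartheta_i$ are independent and uniform on $\Omega$ and $[0,2\pi]$.
- Otherwise it is zero (the slot is *empty*).

Extend $\Lambda$ symmetrically to the negative half-line. On $[-k/8,k/8]$ let it be $(16n/k)\cos^2(4\pi x/k)$, which has mass $2n$. Let it vanish elsewhere.

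The error density is $\Lambda/|\Lambda|$, where $|\Lambda|=\int\Lambda$. It is supported in $[-k/2,k/2]$. Since

$$E|\Lambda|-2n\le4Sp\le h^2/d^2\le n,$$

we have $2n\le|\Lambda|\le102n$ with probability at least $0.99$.

*Step 2: the locations $0$ and $\delta$ cannot be distinguished.* Let $\mathbb P_t$ be the law of a Poisson process with intensity $\Lambda(\cdot-t)$, averaged over $\Lambda$. Write $\mathsf H^2$ for the squared $L^2$ distance between root densities. It is subadditive over products and jointly convex. For two Poisson processes it is at most the squared $L^2$ distance between the root intensities.

For $t\in\{0,\delta\}$, the process splits into independent parts: one on $[-k/4,k/4]$, and one on each pair of intervals $\pm[y_i-h,y_i+2h)$. The central part contributes at most $Cn\delta^2/k^2$ to $\mathsf H^2(\mathbb P_0,\mathbb P_\delta)$.

For a pair of slots we make the shift in two stages. First we shift the cosine factors and leave the factors $\beta$ in place. Then we shift the factors $\beta$. By convexity, the second stage costs at most $C(p+r)\delta^2/h^2$.

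For the first stage, use the coordinate $x\in[0,h]$ on both slots of the pair. Let $\mathbb Q$ be the Poisson law with intensity $\beta$ on each. Let $Z_t$ be the density, relative to $\mathbb Q$, of the mixture over $(\omega,\vartheta)$ of the Poisson laws with intensities $u_\pm\beta$ on the two slots, where

$$u_\pm(x)=r\{1+\cos(\omega(x\mp t)+\vartheta)\}.$$

The first stage changes the density of the law of the pair by $(Z_\delta-Z_0)/3$. Because of the clumps, that law is at least $p\,\mathbb Q$. So the cost of this stage is at most $p^{-1}E_{\mathbb Q}(Z_\delta-Z_0)^2$.

For Poisson likelihood ratios with relative intensities $u_\pm$ and $u'_\pm$, the $\mathbb Q$-expectation of the product is $\exp\{\sum_\pm\int(u_\pm-1)(u'_\pm-1)\beta\}$. By (5.18), it follows that

$$E_{\mathbb Q}Z_tZ_{t'}=e^{2(1-r)^2}E\exp\big\{r^2\,1(\omega=\omega')\cos(\vartheta-\vartheta')\cos(\omega(t-t'))\big\},$$

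where $(\omega',\vartheta')$ is an independent copy of $(\omega,\vartheta)$.

The function $\mathcal B(v)=Ee^{v\cos\vartheta}=\sum_j(v/2)^{2j}/(j!)^2$ is a power series in $v^2$. Hence $\mathcal B(r^2)-\mathcal B(r^2\cos\omega\delta)\le Cr^4\delta^2$. Since $\Pr(\omega=\omega')\le C/h$, we obtain

$$E_{\mathbb Q}(Z_\delta-Z_0)^2\le Cr^4\delta^2/h .$$

Combine the two stages by the triangle inequality and sum over the slots. By the choice of $d$, $p$ and $r$,

$$\mathsf H^2(\mathbb P_0,\mathbb P_\delta)\le Cc_0^2\Big\{\frac{nd^2}{k^2}+\frac{kd^2p}{h^3}+\frac{kd^2r^4}{ph^2}\Big\}\le Cc_0^2 .$$

Fix $c_0$ so that the total variation distance is at most $0.1$.

*Step 3: every larger shift has a large loss.* We show that, with probability tending to one uniformly in $k$,

$$\int\Big(\sqrt{\varphi*\Lambda(x)}-\sqrt{\varphi*\Lambda(x+s)}\Big)^2dx\ge cSr\delta^2\quad\text{for all }s\ge\delta. \tag{5.19}$$

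Let $\gamma\le1/20$ be a small constant, and replace $\varphi$ by its restriction to $[-\gamma h,\gamma h]$. Since $h\ge\log n$ and $E|\Lambda|\le3n$, this changes the square root of the integral by a quantity that tends to zero in probability, uniformly in $s$. By (5.17), this change can be ignored.

Suppose first that $\delta\le s\le5\gamma h$. Each smoothed slot and its translate are then disjoint from all other pieces and their translates. By (5.18), the Fourier transform of a smoothed ripple has modulus at least $cr$ at $\omega_i$. Its $L^1$ distance from its translate is therefore at least $cr|\sin(\omega_is/2)|$. Its mass is at most $r$, so by the Cauchy–Schwarz inequality it contributes at least $cr\sin^2(\omega_is/2)$ to (5.19).

It is thus enough to show that

$$\sum_{i\text{ a ripple}}\sin^2(\omega_is/2)\ge cS\min(1,s^2). \tag{5.20}$$

For $s\le1$ this holds as soon as there are $S/4$ ripples. For $s\ge1$,

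$$\int_1^2\sin^2(\omega s/2)\,d\omega\ge\tfrac12-\sin\tfrac12>0 .$$

The average over $\Omega$ differs from this integral by at most $Cs/h\le C\gamma$. For small $\gamma$, the left side of (5.20) therefore has mean at least $cS$. It is Lipschitz in $s$ with constant $S$. Hoeffding's inequality at $O(h)$ values of $s$ now gives (5.20) throughout, except with probability $Che^{-cS}$.

Suppose next that $s>5\gamma h$. Let $B_i=[y_i+h-3\gamma h,\ y_i+h+\gamma h]$. A smoothed ripple in slot $i$ has mass at least $cr$ on $B_i$. Indeed, the integral of $\beta$ over $[h-2\gamma h,h]$ is a positive constant, while that of $\beta(x)\cos(\omega x+\vartheta)$ is $O(1/h)$.

The set $B_i+s$ lies to the right of smoothed slot $i$. It can meet only smoothed slot $i+j$, for a number $j=j(s)\ge1$ that does not depend on $i$. If slot $i$ is a ripple and slot $i+j$ is empty or does not exist, then $B_i$ contributes at least $cr$ to (5.19).

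For each $j$, the number of such $i$ has mean at least $S/9$, and it changes by at most $2$ when one slot is changed. By the bounded differences inequality, it is at least $S/20$ for every $j$, except with probability $Se^{-cS}$. This proves (5.19).

*Step 4: conclusion.* Call $\Lambda$ *good* if $|\Lambda|\le102n$ and (5.19) holds. This has probability at least $0.98$. For a good $\Lambda$, (5.17) gives $nA_1(t)\ge c\,\Pi(n,k)$ for all $|t|\ge\rho:=\delta/2$.

Except with probability $e^{-cn}$, the Poisson process has at least $n$ points. Apply $\tilde\theta$ to $n$ of them, chosen at random. Given $\Lambda$, they are an independent sample from $\Lambda(\cdot-t)/|\Lambda|$.

By Step 2, $\mathbb P_t(|\tilde\theta-t|\ge\rho)\ge0.45$ for $t=0$ or for $t=\delta$. Hence, for this $t$ and some good $\Lambda$, the corresponding probability for a sample of size $n$ is at least $2/5$. □

### Proof of Corollary 1

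By scaling, let $g=1$. The bounds on $R(n,k)$ follow from Theorems 1 and 2, since $A_1\le2$ and $\Pi$ is nondecreasing in $k$.

Now let $P$ be known, and let $B$ be a union of $k$ unit intervals with $P(B)\ge1-1/n$. Take as candidates the points of $n^{-3}\mathbb Z$ within distance $1$ of $X_1-B$. There are at most $Ckn^3$ of them. With probability at least $1-1/n$, they include the grid point $\theta_0$ nearest to $\theta$.

Add independent $N(0,1)$ variables to $X_2,\dots,X_n$, and maximize the likelihood based on $f_1$ over the candidates. The law of these data is within $n^{-2}$, in total variation, of their law at $\theta_0$. Under the latter, a candidate $b$ has likelihood at least that of $\theta_0$ with probability at most

$$\exp\{-(n-1)A_1((b-\theta_0)/2)/2\}\le\exp\{-(n-1)A_1(b-\theta_0)/8\}.$$

A union bound gives $nA_1(\tilde\theta-\theta)\le C\log(nk)$ with probability at least $1-C/n$. This implies the claim. □

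### Proof of Corollary 2

For $k\le\sqrt n$ we have $\Pi(n,k)=1+(k^3/n)^{7/12}$. The lower bound follows from Theorem 2 and $A_g(t)\le I_gt^2$.

For the upper bound, write $k=k_g$. Some interval of length $g$ has mass at least $1/(2k)$. Hence

$$\sqrt{I_g}\ge\int|f_g'|\ge\sup f_g\ge c/(kg),$$

and so $I_{g/2}/I_g\le Ck^2$.

We use the identity of McKean (1966) for the Fisher information along the heat flow. With $u=\sqrt{f_g}$, it reads

$$-\frac{dI_g}{d(g^2)}=\int f_g\{(\log f_g)''\}^2=4\int(u'')^2+\frac43\int\frac{(u')^4}{u^2},$$

where the second equality follows by integration by parts. Apply the mean value theorem to $\log I_g$ as a function of $g^2$. It gives a $g'\in[g/2,g]$ such that $u=\sqrt{f_{g'}}$ satisfies $\|u''\|_2^2\le CI_{g'}g^{-2}\log n$.

By Taylor's formula in $L^2$,

$$\sqrt{A_{g'}(t)}\ge2|t|\,\|u'\|_2-t^2\|u''\|_2\ge\tfrac12|t|\sqrt{I_{g'}}\qquad\text{for }|t|\le cg/\sqrt{\log n}.$$

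If $C_1$ is large enough, (3.4) shows that $t=\hat\theta_n-\theta$ lies in this range. Since $I_{g'}\ge I_g$ and $k_{g'}\le2k$, the claim follows from (3.3) at the bandwidth $g'$. □
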